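# Distribution-free Contamination Bounds for Multivariate Ranks with a Log-concave Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Changing a fraction $\varepsilon$ of a distribution on the line moves each rank by at most $\varepsilon$. We prove a counterpart, in every dimension, for the multivariate ranks defined by measure transportation. Let the reference distribution be log-concave and supported in a ball of radius $r$. For any two absolutely continuous distributions at total variation distance $\varepsilon$, the part of their common mass whose rank moves by more than $t$ is at most $36r\varepsilon/t$. The two distributions need no moment, smoothness or support condition. The inequality also holds for the standard Gaussian reference, with $r=1$.

For bounded log-concave references we further bound the mean displacement of the ranks, and the $L^2$ norm of the mass carried across parallel hyperplanes, by $O(\varepsilon\log(e/\varepsilon))$. For the uniform reference on $[0,1]^d$, the first bound has optimal order when $d\ge2$, and the other two have optimal order when $d\ge3$.

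For that reference, it follows that the rank energy and rank distance covariance statistics of Deb and Sen have asymptotic bias $O(\varepsilon\log(e/\varepsilon))$ under adversarial contamination, uniformly over absolutely continuous distributions. For cell-averaged versions of these statistics the bound holds at every data set of distinct points. In fixed dimension and with comparable sample sizes, $o(\sqrt N/\log N)$ adversarial observations out of $N$ then leave the asymptotic level and local power unchanged.

## 1 Introduction

Deb and Sen (2019) define the ranks of $X_1,\dots,X_n\in\mathbb R^d$ by assigning the observations, at least squared cost, to $n$ fixed points of the unit cube. They evaluate the energy statistic and distance covariance at these ranks, and obtain consistent, exactly distribution-free tests. On the evidence of simulations they also describe the tests as robust to outliers and contamination. This raises two questions.

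**(I) Stability of ranks:** If a fraction $\varepsilon$ of a distribution is replaced arbitrarily, how far do the ranks of the remaining part move?

**(II) Robustness of rank statistics:** How much can such a replacement change a rank statistic, and how many corrupted observations can a test tolerate?

When $d=1$, both are answered by the inequality
$$\sup_x|F(x)-G(x)|\le \mathrm{TV}(F,G). \tag{1.1}$$
It is linear in the amount of contamination, and it holds for all distributions. Both features matter. Rank tests are used when little is known about the distribution. Moreover, a bound of order $\sqrt\varepsilon$ would allow a single outlier among $n$ points an effect of order $n^{-1/2}$, as large as the sampling fluctuations.

When $d\ge2$, the rank map solves a Monge–Ampère equation, and new mass forces a global rearrangement. For an arbitrary distribution this equation can be arbitrarily degenerate, so regularity theory gives no uniform estimate. We show that (1.1) nevertheless survives as a weak-type inequality. For the uniform reference on $[0,1]^d$, the rank maps of any two absolutely continuous distributions satisfy
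$$(\mu\wedge\mu')\{\|R_\mu-R_{\mu'}\|>t\}\le \frac{18\sqrt d\;\mathrm{TV}(\mu,\mu')}{t},\qquad t>0. \tag{1.2}$$

Transport ranks originate with Chernozhukov et al. (2017) and Hallin et al. (2021). Shi, Drton and Han (2019) proposed a related independence test, and Deb, Bhattacharya and Sen (2021) studied efficiency. Work on robustness has concentrated on the inverse of the rank map, the quantile map. Avella-Medina and González-Sanz (2024) and Paindaveine and Passeggeri (2024) found its breakdown point. González-Sanz et al. (2026) derived its influence function at regular distributions. Its stability in Wasserstein distance has a large literature, including Delalande and Mérigot (2023) and the sharp Hölder estimates of Letrouit and Manole (2026) and Ruan (2026). Wasserstein distance cannot control ranks uniformly, because rescaling two distributions changes their distance and leaves the ranks unchanged.

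The closest result to (1.2) that we know is a generalized Talagrand inequality; see Kolesnikov (2010, inequality (16)). For a strongly log-concave reference, it bounds $\int\|R_\mu-R_{\mu'}\|^2d\mu$ by a multiple of the Kullback–Leibler divergence. Under contamination this gives order $\sqrt\varepsilon$. For discrete distributions, Bansil and Kitagawa (2020) bound the change in the transport cells linearly in total variation, with a constant proportional to the number of atoms.

Our contributions are as follows.

**(i) A linear bound for all distributions.** Theorem 2.1(a) proves the weak-type inequality for every log-concave reference that is either bounded or strongly log-concave. The constant depends on the reference only through a scale parameter.

**(ii) Mean displacement and hyperplane crossings.** For bounded log-concave references, Theorem 2.1(b) bounds both by a multiple of $\varepsilon\log(e/\varepsilon)$. The crossing bound controls energy distance and distance covariance themselves, and not only their squares. On the cube, the logarithm is necessary when $d\ge3$ (Theorem 2.3).

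**(iii) Bias under adversarial contamination.** For the cube, Theorem 2.4 extends the convergence theorem for empirical ranks of Deb and Sen to corrupted samples. Theorems 3.1 and 4.1 bound the resulting bias of their measures and statistics. The clean distributions need only be absolutely continuous.

**(iv) Finite samples.** One outlier can move a positive fraction of the Halton ranks by a fixed amount (Remark 4.1). Averaging over transport cells removes this instability. For distinct observations it gives deterministic sensitivity bounds, concentration under arbitrary absolutely continuous alternatives, and tests that tolerate $o(\sqrt N/\log N)$ adversarial observations (Section 4.2).

The proof has two steps. First we make room for the contaminating mass by compressing clean cells, each by a fraction at most $\delta$. An obstacle problem does this while disturbing a mass of at most $\varepsilon/\delta$. What remains is a perturbation of squared Hellinger size at most $\delta\varepsilon$, which we control by a midpoint inequality with a concave weight.

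Obtaining a weak-type bound from an obstacle problem and an $L^2$ estimate is the method of Ouyang, Spector and Stockdale (2026) for Riesz transforms. The decomposition is known as partial balayage and is related to Brézis and Strauss (1973). We use a nonlinear version of it. Transport with constrained cell masses also appears in Bansil and Kitagawa (2020). The midpoint argument builds on the Jacobian inequality of McCann (1997) and on convexity along generalized geodesics (Ambrosio, Gigli and Savaré, 2008).

Section 2 treats the ranks, Section 3 the population measures, and Section 4 the tests. Section 5 discusses limitations. Appendices A and B contain the proofs, and Appendix C states the standard facts they use.

## 2 Multivariate ranks under contamination

### 2.1 Preliminaries

We write $T\#\mu$ for the image of $\mu$ under $T$, and $\mu\wedge\mu'$ for the largest measure dominated by both $\mu$ and $\mu'$. The mass of $\mu\wedge\mu'$ is $1-\mathrm{TV}(\mu,\mu')$. The letters $C,c$ denote positive universal constants, which may change between occurrences. Put
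$$\ell(\varepsilon)=\varepsilon\log(e/\varepsilon),\qquad \ell(0)=0.$$
This function is increasing on $[0,1]$.

The reference distribution $\nu$ has a log-concave density $\rho$ on $\mathbb R^d$ and satisfies one of two assumptions.

**(A1)** $\nu$ is supported in a closed ball of radius $r$.

**(A2)** The function $-\log\rho(y)-\|y\|^2/(2r^2)$ is convex.

The uniform distribution $\mathcal U^d$ on $[0,1]^d$ satisfies (A1) with $r=\sqrt d/2$. The standard Gaussian satisfies (A2) with $r=1$.

Every probability measure $\mu$ has a unique coupling $\pi_\mu$ with $\nu$ whose support is cyclically monotone. If $\mu$ is absolutely continuous, then $\pi_\mu=(\mathrm{id},R_\mu)\#\mu$, where the *rank map* $R_\mu$ is the gradient of a convex function. If $\mu$ has finitely many atoms $x_i$, then $\pi_\mu$ assigns to $x_i$ a convex *cell* $W_i$ with $\nu(W_i)=\mu\{x_i\}$. We call $\nu(\cdot\mid W_i)$ the *cell law* of $x_i$.

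### 2.2 Definitions

**Definition 2.1 (Partial rank map).** Let $\sigma$ be an absolutely continuous measure of mass at most one. A *partial rank map* for $\sigma$ is a map $R=\nabla\varphi$ with $R\#\sigma\le\nu$, where $\varphi$ is a proper lower semicontinuous convex function that is finite $\sigma$-a.e.

For example, $R_\mu$ and $R_{\mu'}$ are both partial rank maps for $\mu\wedge\mu'$. The definition does not refer to the remaining mass, so it also covers outliers that escape to infinity.

**Definition 2.2 (Crossing profile).** For a finite measure $\Gamma$ on $\mathbb R^d\times\mathbb R^d$ and a unit vector $\theta$, let
$$c^\Gamma_\theta(s)=\Gamma\{(u,u'):\text{exactly one of }\langle\theta,u\rangle,\langle\theta,u'\rangle\text{ is at most }s\},$$
and put
$$\|\Gamma\|_\times=\sup_{\|\theta\|=1}\Big(\int_{\mathbb R} c^\Gamma_\theta(s)^2\,ds\Big)^{1/2}.$$

Thus $c^\Gamma_\theta(s)$ is the total mass that crosses a given hyperplane in either direction.

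### 2.3 Stability of multivariate ranks

The following is our main result. It is proved in Appendix A.1.

**Theorem 2.1.** *Let $0\le\varepsilon<1$, and let $\sigma$ be an absolutely continuous measure of mass at least $1-\varepsilon$. Let $R,R'$ be partial rank maps for $\sigma$.*

*(a) Under (A1) or (A2), for every $t>0$,*
$$\sigma\{\|R-R'\|>t\}\le\frac{36\,r\,\varepsilon}{t}.$$

*(b) Under (A1), with $\Gamma=(R,R')\#\sigma$,*
$$\int\|u-u'\|\,d\Gamma\le C\,r\,\ell(\varepsilon)\qquad\text{and}\qquad \|\Gamma\|_\times\le C\sqrt r\,\ell(\varepsilon). \tag{2.1}$$

Taking $\sigma=\mu\wedge\mu'$ gives (1.2). We deduce the theorem from a discrete version, proved in Appendix B, whose constants do not depend on the number, positions or masses of the atoms.

**Theorem 2.2.** *Let $\sigma=\sum_i\sigma_i\delta_{x_i}$ have finitely many atoms and mass $1-\varepsilon$, where $0<\varepsilon<1$. Let $\xi,\xi'$ be finitely supported probability measures that give no mass to the $x_i$. Let $\nu_i$ and $\nu_i'$ be the cell laws of $x_i$ under $\sigma+\varepsilon\xi$ and $\sigma+\varepsilon\xi'$. Call $\Gamma=\sum_i\sigma_i\Gamma_i$ a cell coupling if each $\Gamma_i$ is a coupling of $\nu_i$ and $\nu_i'$.*

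*(a) Under (A1) or (A2), for each $t>0$ there is a cell coupling with $\Gamma\{\|u-u'\|>t\}\le36r\varepsilon/t$.*

*(b) Under (A1), there is a cell coupling that satisfies (2.1).*

The next result, proved in Appendix A.2, shows that the orders in Theorem 2.1 cannot be improved in the stated dimensions.

**Theorem 2.3.** *Let $\nu=\mathcal U^d$.*

*(a) If $d\ge2$ and $0<\varepsilon\le t\le1/8$, there are absolutely continuous $\mu,\mu'$ with $\mathrm{TV}(\mu,\mu')\le\varepsilon$ and*
$$(\mu\wedge\mu')\{\|R_\mu-R_{\mu'}\|>t\}\ge\frac{\varepsilon}{33t}.$$

*(b) If $d\ge3$ and $\varepsilon>0$ is below a universal constant, there are absolutely continuous $\mu,\mu'$ with $\mathrm{TV}(\mu,\mu')\le\varepsilon$ such that $\Gamma=(R_\mu,R_{\mu'})\#(\mu\wedge\mu')$ satisfies*
$$\int\|u-u'\|\,d\Gamma\ge c\,\ell(\varepsilon)\qquad\text{and}\qquad\|\Gamma\|_\times\ge c\,\ell(\varepsilon).$$

From here to the end of Section 4 we take $\nu=\mathcal U^d$. As in Deb and Sen (2019), *empirical ranks* come from a least-squares assignment to a fixed set of $n$ points in the cube. We assume that the empirical distributions of these sets converge weakly to $\mathcal U^d$. If the assignment is not unique, any minimizer may be used.

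**Theorem 2.4.** *Let $X_1,X_2,\dots$ be i.i.d. with an absolutely continuous law $\mu$, and let $0\le\varepsilon<1$. Almost surely, the following holds. For each $n$, choose any $G_n\subset\{1,\dots,n\}$ with $|G_n|\ge(1-\varepsilon)n$, and replace the observations outside $G_n$ arbitrarily. Then the empirical ranks $\widehat R_i$ of the altered sample satisfy*
$$\limsup_{n\to\infty}\frac1n\sum_{i\in G_n}\|\widehat R_i-R_\mu(X_i)\|\le C\sqrt d\,\ell(\varepsilon).$$

The proof is in Appendix A.3. The replacements may depend on the whole sample and on the reference points. The case $\varepsilon=0$ is Theorem 2.1 of Deb and Sen (2019).

## 3 Rank-based measures under contamination

For distributions $P,Q$ on the cube, define the energy distance by
$$\mathrm{En}^2(P,Q)=2\mathbb E\|U-V\|-\mathbb E\|U-U'\|-\mathbb E\|V-V'\|,$$
where $U,U'\sim P$ and $V,V'\sim Q$ are independent. Write $\mathrm{dCov}(\Pi)$ for the distance covariance of a joint law $\Pi$.

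Deb and Sen (2019) introduced two population measures.

- The *rank energy* is $\mathrm{RE}_\lambda(\mu_1,\mu_2)=\mathrm{En}(R\#\mu_1,R\#\mu_2)$. Here $0<\lambda<1$ and $R$ is the rank map of $\lambda\mu_1+(1-\lambda)\mu_2$.
- The *rank distance covariance* $\mathrm{RdCov}(\mu)$ of a law $\mu$ on $\mathbb R^{d_1}\times\mathbb R^{d_2}$ is the distance covariance of $(R_1(X),R_2(Y))$. Here $(X,Y)\sim\mu$ and $R_1,R_2$ are the marginal rank maps.

**Theorem 3.1.** *Let $0\le\varepsilon<1$.*

*(a) If $\mu_1,\mu_2,\mu_1',\mu_2'$ are absolutely continuous and $\mathrm{TV}(\mu_j,\mu_j')\le\varepsilon$ for $j=1,2$, then*
$$|\mathrm{RE}_\lambda(\mu_1,\mu_2)-\mathrm{RE}_\lambda(\mu_1',\mu_2')|\le\frac{C\sqrt d\,\ell(\varepsilon)}{\lambda(1-\lambda)}.$$

*(b) If $\mu,\mu'$ have absolutely continuous marginals and $\mathrm{TV}(\mu,\mu')\le\varepsilon$, then*
$$|\mathrm{RdCov}(\mu)-\mathrm{RdCov}(\mu')|\le C\sqrt{d_1d_2}\,\ell(\varepsilon).$$

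The proof is in Appendix A.4.

**Remark 3.1.** The bounds concern the unsquared measures, whose sample versions fluctuate on the scale $N^{-1/2}$. The mean displacement bound alone gives order $\ell(\varepsilon)$ for the squares, and hence only $\sqrt{\ell(\varepsilon)}$ for the measures. The crossing bound closes this gap.

## 4 Independence and two-sample testing with corrupted data

In the two-sample problem, the clean data are independent i.i.d. samples of sizes $m,n$ from absolutely continuous laws $\mu_1,\mu_2$, and $N=m+n$. In the independence problem, they are $N$ i.i.d. pairs from a law $\mu$ with absolutely continuous marginals. A *$k$-corruption* replaces at most $k$ observations, or $k$ pairs, arbitrarily. In all limits the dimensions are fixed and $m/N\to\lambda\in(0,1)$.

### 4.1 Statistics based on empirical ranks

Let $\mathrm{RE}_{m,n}$ be the energy distance between the empirical distributions of the two groups of pooled ranks. Let $\mathrm{RdCov}_N$ be the distance covariance of the empirical distribution of the paired marginal ranks. Their squares are the statistics of Deb and Sen (2019).

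**Theorem 4.1.** *Let $0\le\varepsilon<1$, and let the clean laws be fixed. Almost surely, for every sequence of $\lfloor\varepsilon N\rfloor$-corruptions, the statistics computed from the corrupted data satisfy*
$$\limsup_{N\to\infty}|\mathrm{RE}_{m,n}-\mathrm{RE}_\lambda(\mu_1,\mu_2)|\le\frac{C\sqrt d\,\ell(\varepsilon)}{\lambda(1-\lambda)},$$
$$\limsup_{N\to\infty}|\mathrm{RdCov}_N-\mathrm{RdCov}(\mu)|\le C\sqrt{d_1d_2}\,\ell(\varepsilon).$$

The proof is in Appendix A.5. In particular, each test remains consistent whenever its population measure exceeds the corresponding bound.

**Remark 4.1 (The limit cannot be dropped).** Let $d\ge2$, and use the Halton points $h_1,\dots,h_n$ with $n=2^b-1$. The data $x_i=ie_1$ receive these points in increasing order of first coordinate. Replacing $x_1$ by $(n+1)e_1$ shifts every other rank to its predecessor in this order.

For $1\le j<2^{b-1}$, the points $h_j$ and $h_{j+2^{b-1}}$ are adjacent in the order. The residue of an index modulo $3$ determines which third of $[0,1)$ contains the second coordinate. For $j$ in one residue class, these two points therefore lie in the two outer thirds. So one outlier moves at least $\lfloor(n-1)/6\rfloor$ ranks by at least $1/3$.

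### 4.2 Statistics averaged over cells

Finite-sample bounds become possible if we keep the whole cell of each observation, as in the semi-discrete constructions of Chernozhukov et al. (2017) and Ghosal and Sen (2022). Throughout this subsection, the points being ranked are distinct, both before and after corruption.

In the two-sample problem, let $\nu_1,\dots,\nu_N$ be the cell laws for the pooled empirical distribution. In the independence problem, let $\nu_i^X,\nu_i^Y$ be the cell laws for the marginal empirical distributions. Define
$$\widetilde{\mathrm{RE}}=\mathrm{En}\Big(\frac1m\sum_{i\le m}\nu_i,\ \frac1n\sum_{i>m}\nu_i\Big),\qquad
\widetilde{\mathrm{RdCov}}=\mathrm{dCov}\Big(\frac1N\sum_{i=1}^N\nu_i^X\otimes\nu_i^Y\Big).$$

**Theorem 4.2.** *Let $1\le k\le N$. At any data set of distinct points, a $k$-corruption that keeps the points distinct changes $\widetilde{\mathrm{RE}}$ and $\widetilde{\mathrm{RdCov}}$ by at most*
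$$\Delta_k=C\sqrt d\,\frac{N^2}{mn}\,\ell(k/N)\qquad\text{and}\qquad\Delta_k=C\sqrt{d_1d_2}\,\ell(k/N),$$
*respectively.*

**Corollary 4.1.** *Let $T$ be either statistic, computed from clean data, and let $\Delta_1$ be the corresponding bound. Under the null hypothesis and under every alternative in the above models,*
$$\mathbb P(|T-\mathbb ET|>s)\le2\exp\big(-2s^2/(N\Delta_1^2)\big),\qquad s>0.$$

For comparable sample sizes, the deviations are thus of order at most $\log N/\sqrt N$, uniformly over the distributions. Both results are proved in Appendix A.6.

**Theorem 4.3.** *Let $k=o(\sqrt N/\log N)$. Suppose that the clean data follow a fixed null law in the above models, or that their joint laws are contiguous to those under such a null law. Then, uniformly over $k$-corruptions that keep the points distinct,*
$$\sqrt N\,\big|\widetilde{\mathrm{RE}}(\text{corrupted})-\mathrm{RE}_{m,n}(\text{clean})\big|\xrightarrow{\mathbb P}0,$$
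$$\sqrt N\,\big|\widetilde{\mathrm{RdCov}}(\text{corrupted})-\mathrm{RdCov}_N(\text{clean})\big|\xrightarrow{\mathbb P}0.$$
*Suppose the cell-averaged statistic is used with the distribution-free critical value of Deb and Sen. With probability tending to one, it then reaches the decision that their test would have reached on the clean data.*

The proof is in Appendix A.7.

**Remark 4.2 (Finite-sample level).** The cell-averaged statistics need not be exactly distribution-free, but they can be calibrated by permutation. In the two-sample problem, Theorem 4.2 applies to every relabelling of the pooled sample. The permutation critical value therefore also moves by at most $\Delta_k$. Rejecting only when the statistic exceeds this value by more than $2\Delta_k$ preserves the nominal level under any $k$-corruption. This device is due to Schrab and Kim (2024).

## 5 Discussion

For the uniform reference on the cube, the bounds above answer questions (I) and (II) under the assumption that Deb and Sen need for distribution-freeness, namely absolute continuity.

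The results have several limits. We prove that the logarithm in (2.1) is necessary only for $d\ge3$, and we do not claim matching lower bounds for the two particular statistics. The crossing profile is controlled in $L^2$, and we do not obtain the same order for its supremum. The spherical uniform reference of Hallin et al. (2021) is not log-concave for $d\ge2$ and is not covered. Finally, Theorem 4.3 concerns cell-averaged statistics. We do not prove that statistics based on a fixed grid tolerate as many corrupted observations at a fixed distribution.

## Appendix A: Proofs

### A.1 Proof of Theorem 2.1

By monotonicity of the bounds, assume that $\sigma$ has mass exactly $1-\varepsilon$. We may also assume that $\varepsilon>0$ and that $\sigma$ is concentrated on an open ball $B$. The general case follows by restricting $\sigma$ to increasing balls, multiplying by constants increasing to one, and using monotone convergence.

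We first complete $R=\nabla\varphi$ to a full coupling. Let $\varphi_B$ equal $\varphi$ on the closure of $B$ and $+\infty$ elsewhere. Its conjugate $\varphi_B^*$ is finite on $\mathbb R^d$, and hence differentiable almost everywhere. The measure $\bar\nu=\nu-R\#\sigma$ is absolutely continuous and has mass $\varepsilon$. The measure
$$(\mathrm{id},R)\#\sigma+(\nabla\varphi_B^*,\mathrm{id})\#\bar\nu$$
is concentrated on the graph of $\partial\varphi_B$ and has second marginal $\nu$. By Facts C.1 and C.2 it equals $\pi_\mu$, where $\mu=\sigma+\varepsilon\xi$ for some probability measure $\xi$. Construct $\mu'=\sigma+\varepsilon\xi'$ from $R'$ in the same way.

Choose finitely supported measures $\sigma^k\to\sigma$, $\xi^k\to\xi$ and $\xi'^k\to\xi'$ weakly, each with the same mass as its limit. By moving atoms slightly, arrange that $\xi^k$ and $\xi'^k$ avoid the atoms of $\sigma^k$. Take a cell coupling from Theorem 2.2, with $t$ fixed in part (a), and form
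$$\Lambda^k=\sum_i\sigma_i^k\,\delta_{x_i^k}\otimes\Gamma_i^k .$$

These measures on triples $(x,u,u')$ are tight. Any subsequential limit $\Lambda$ has first marginal $\sigma$. By Fact C.1, its $(x,u)$ and $(x,u')$ marginals are dominated by $\pi_\mu$ and $\pi_{\mu'}$. We have $\partial\varphi_B(x)=\{R(x)\}$ for $\sigma$-a.e. $x$, and likewise for $R'$. Hence $\Lambda=(\mathrm{id},R,R')\#\sigma$.

The set $\{\|u-u'\|>t\}$ is open, so the portmanteau theorem gives (a). Under (A1), the mean displacements converge. The crossing profiles converge pointwise, because the marginals of $\Gamma$ are dominated by $\nu$ and give no mass to hyperplanes. Fatou's lemma completes the proof of (b). ∎

### A.2 Proof of Theorem 2.3

*A construction.* Given half-spaces $H_j=\{\langle n_j,y\rangle\le b_j\}$ for $1\le j\le J$, put
$$K_0=[0,1]^d,\qquad K_j=K_{j-1}\cap H_j,\qquad W_j=K_{j-1}\setminus K_j,\qquad W_0=K_J.$$
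Form $K_j'$ and $W_j'$ with the same normals and different offsets. Suppose that all the volumes $p_j=|W_j|$ and $p_j'=|W_j'|$ are positive.

In the notation of Appendix B, take sites $x_0=0$, $x_j=\eta^jn_j$ and weights $\psi_0=0$, $\psi_j=\eta^jb_j$. For almost every $y$ and all small $\eta$, the maximum of $\langle x_j,y\rangle-\psi_j$ is attained at the first $j$ with $y\notin H_j$, or at $j=0$ if there is none. So the cells converge to $W_j$ in measure as $\eta\downarrow0$. The same holds with primes, for the same sites.

Now spread each atom according to the uniform law $\kappa_j$ on a small ball about $x_j$, with the balls disjoint. By Fact C.1 and a diagonal choice of $\eta$ and the radius, we obtain sequences of absolutely continuous mixtures $\mu,\mu'$ of the $\kappa_j$ whose weights tend to $p_j,p_j'$, and for which
$$R_\mu\#\kappa_j\to\nu(\cdot\mid W_j),\qquad R_{\mu'}\#\kappa_j\to\nu(\cdot\mid W_j')$$
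weakly. The weights of $\mu\wedge\mu'$ tend to $\min(p_j,p_j')$, and $\mathrm{TV}(\mu,\mu')\to\frac12\sum_j|p_j-p_j'|$.

*(a)* Put $v=\varepsilon/(4t)$ and $J=2+\lfloor1/(4t)\rfloor$. Let $H_1=H_1'=\{y_1\le v\}$. For $j\ge2$, let
$$H_j=\{y_2\le\tfrac12-(j-2)t\},\qquad H_j'=H_j+3te_2.$$
Only $W_0$ and $W_2$ change volume, and the limiting total variation distance is $3vt<\varepsilon$. For $3\le j\le J$, the cells $W_j$ and $W_j'$ are at distance $2t$. Their total volume is $vt\lfloor1/(4t)\rfloor\ge v/8=\varepsilon/(32t)$. A sufficiently late pair $\mu,\mu'$ in the construction proves (a).

*(b)* Put $\beta=\varepsilon/5$, $J=\lfloor\log_4(1/\beta)\rfloor$ and $a_j=\beta4^j$, so that $a_j\le1$ for $j\le J$. Define
$$H_j'=\begin{cases}\{y_1\le2^{-j}(1+a_j)\},&j\text{ odd},\\ \{y_2\le2^{-j}(1+y_3+\tfrac32a_j)\},&j\text{ even}.\end{cases}$$
Define $H_j$ by replacing $a_j$ with zero.

Within the cube, half-spaces of the same parity are nested. So for $j\ge2$, only the constraints $j-1$ and $j$ are needed to define $K_j$ and $K_j'$. Direct integration gives $|K_j|=3\cdot4^{-j}$ and
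$$|K_j'|=3\cdot4^{-j}(1+a_{j-1})(1+a_j)=|K_j|+\tfrac{15}4\beta+3\beta a_{j-1}.$$
Also $|K_1'|-|K_1|=2\beta$. All cells have positive volume, and $|K_j'|-|K_j|$ increases with $j$. Thus $p_j'\le p_j$ for $j\ge1$, and the limiting total variation distance is $|K_J'|-|K_J|\le\frac92\beta<\varepsilon$.

Since $\int_0^1(1+z)(z-\frac59)\,dz=0$, the mean of $y_3$ on $W_j$ is $5/9$ for $3\le j\le J$. For $j\ge2$, integration also gives
$$M_j:=\int_{K_j'}(y_3-\tfrac59)\,dy=\begin{cases}-\frac{\beta}{6}(1+a_{j-1}),&j\text{ even},\\[2pt] -\frac{\beta}{24}(1+a_j),&j\text{ odd}.\end{cases}$$
For $3\le j\le J$, the means of $y_3$ on $W_j$ and $W_j'$ therefore differ by $|M_{j-1}-M_j|/p_j'\ge\beta/(12p_j')$. Along the sequence in the construction,
$$\liminf\int|u_3-u_3'|\,d\Gamma\ge\frac{(J-2)\beta}{12}\ge c\,\ell(\varepsilon).$$
Finally, $\int|u_3-u_3'|\,d\Gamma=\int_0^1c_{e_3}^\Gamma(s)\,ds\le\|\Gamma\|_\times$. This proves both lower bounds. ∎

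### A.3 Proof of Theorem 2.4

Work on the almost sure event that the empirical distribution of the clean sample converges weakly to $\mu$. The measures
$$\gamma_n=\frac1n\sum_{i\in G_n}\delta_{(X_i,\widehat R_i)}$$
are tight. Their supports are cyclically monotone, being subsets of optimal assignments.

Let $\gamma$ be any subsequential limit. Its support is cyclically monotone, by Fact C.1 applied after normalization. Its first marginal $\sigma$ satisfies $\sigma\le\mu$ and has mass at least $1-\varepsilon$. Its second marginal is dominated by $\nu$. By Fact C.2, $\gamma=(\mathrm{id},R')\#\sigma$ for a partial rank map $R'$.

The map $R_\mu$ is also a partial rank map for $\sigma$. We may choose it to be cube-valued and continuous $\mu$-a.e. Along the subsequence,
$$\int\|u-R_\mu(x)\|\,d\gamma_n\longrightarrow\int\|R'-R_\mu\|\,d\sigma\le C\sqrt d\,\ell(\varepsilon)$$
by Theorem 2.1(b). ∎

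### A.4 Proof of Theorem 3.1

We use the half-space representation of the two distances; see Baringhaus and Franz (2004) and Lyons (2013). Let $d\theta$ be the uniform probability measure on the unit sphere, and put $g_d=(\int|\theta_1|\,d\theta)^{-1}\le\sqrt{\pi d/2}$. In $L^2(2g_d\,d\theta\,ds)$, define
$$\Phi(y)(\theta,s)=\mathbf 1\{\langle\theta,y\rangle\le s\}-\mathbf 1\{0\le s\},\qquad\Phi(P)=\int\Phi\,dP.$$
Then $\|\Phi(y)-\Phi(y')\|^2=2\|y-y'\|$. Expanding squares gives
$$\mathrm{En}(P,Q)=\|\Phi(P)-\Phi(Q)\|,\qquad
\mathrm{dCov}(\Pi)=\big\|\mathbb E[\Phi(U)\otimes\Phi(V)]-\mathbb E\Phi(U)\otimes\mathbb E\Phi(V)\big\|, \tag{A.1}$$
where $(U,V)\sim\Pi$.

Call a measure $\Gamma$ on $[0,1]^d\times[0,1]^d$ *$\varepsilon$-small* if it has mass at least $1-\varepsilon$ and satisfies the second bound in (2.1) with $r=\sqrt d/2$.

**Lemma A.1.** *(a) Let $P,P',Q,Q'$ be laws on the cube. Suppose the marginals of $\Gamma_1$ are dominated by $\lambda P,\lambda P'$, and those of $\Gamma_2$ by $(1-\lambda)Q,(1-\lambda)Q'$. If $\Gamma_1+\Gamma_2$ is $\varepsilon$-small, then*
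$$|\mathrm{En}(P,Q)-\mathrm{En}(P',Q')|\le\frac{C\sqrt d\,\ell(\varepsilon)}{\lambda(1-\lambda)}.$$

*(b) Let $\Pi,\Pi'$ both have marginals $\mathcal U^{d_1},\mathcal U^{d_2}$. Suppose a measure on quadruples $(u,v,u',v')$ has $(u,v)$ and $(u',v')$ marginals dominated by $\Pi$ and $\Pi'$. If its $(u,u')$ and $(v,v')$ marginals $\Gamma_1,\Gamma_2$ are both $\varepsilon$-small, then*
$$|\mathrm{dCov}(\Pi)-\mathrm{dCov}(\Pi')|\le C\sqrt{d_1d_2}\,\ell(\varepsilon).$$

*Proof.* (a) The mass of $\Gamma_1$ is at least $\lambda-\varepsilon$. Hence
$$|\Phi(P)-\Phi(P')|(\theta,s)\le\frac{\varepsilon+c_\theta^{\Gamma_1}(s)}{\lambda}.$$
For each $\theta$, the left side vanishes outside an interval of length $\sqrt d$. It follows that
$$\mathrm{En}(P,P')\le\sqrt{2g_d}\,\frac{d^{1/4}\varepsilon+\|\Gamma_1\|_\times}{\lambda}\le\frac{C\sqrt d\,\ell(\varepsilon)}{\lambda}.$$
Treat $Q,Q'$ in the same way and use the triangle inequality.

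(b) At $(\theta,s,\vartheta,t)$, the covariance tensor in (A.1) equals $\Pi\{\langle\theta,u\rangle\le s,\langle\vartheta,v\rangle\le t\}$ minus the product of the marginal probabilities. The products agree for $\Pi$ and $\Pi'$. So the two tensors differ by at most $\varepsilon+c_\theta^{\Gamma_1}(s)+c_\vartheta^{\Gamma_2}(t)$. For fixed directions, both vanish outside a rectangle with sides $\sqrt{d_1}$ and $\sqrt{d_2}$. Taking the $L^2$ norm proves the claim. ∎

For Theorem 3.1(a), put $\sigma_1=\lambda(\mu_1\wedge\mu_1')$ and $\sigma_2=(1-\lambda)(\mu_2\wedge\mu_2')$. The two pooled rank maps $R,R'$ are partial rank maps for $\sigma_1+\sigma_2$. By Theorem 2.1(b), Lemma A.1(a) applies to $\Gamma_j=(R,R')\#\sigma_j$.

For part (b), push $\mu\wedge\mu'$ forward by $(R_1(x),R_2(y),R_1'(x),R_2'(y))$. Apply Theorem 2.1(b) to each marginal of $\mu\wedge\mu'$, and then apply Lemma A.1(b). ∎

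### A.5 Proof of Theorem 4.1

Work on the almost sure event that the clean empirical distributions converge weakly. By tightness, every subsequence has a further subsequence along which all the empirical measures below converge.

In the two-sample problem, let $P',Q'$ be the limits of the empirical laws of the two groups of corrupted ranks. Then $\mathrm{RE}_{m,n}\to\mathrm{En}(P',Q')$. Give weight $1/N$ to each unchanged observation together with its rank. By Appendix A.3, this measure converges to $(\mathrm{id},R')\#\sigma$, where $\sigma$ has mass at least $1-\varepsilon$ and $R'$ is a partial rank map for it.

The contributions of the two samples split $\sigma$ as $\sigma_1+\sigma_2$, with
$$\sigma_1\le\lambda\mu_1,\qquad R'\#\sigma_1\le\lambda P',\qquad\sigma_2\le(1-\lambda)\mu_2,\qquad R'\#\sigma_2\le(1-\lambda)Q'.$$
Let $R$ be the pooled population rank map. Theorem 2.1(b) and Lemma A.1(a), applied to $\Gamma_j=(R,R')\#\sigma_j$, give the first claim.

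In the independence problem, let $\Pi'$ be the limiting joint law of the corrupted ranks. It has uniform marginals, and $\mathrm{RdCov}_N\to\mathrm{dCov}(\Pi')$. The empirical measure of the unchanged pairs converges to some $\sigma\le\mu$ of mass at least $1-\varepsilon$. Apply Appendix A.3 to each component. In the limit, the ranks of the unchanged pairs are then $R_1'(x),R_2'(y)$, where $R_1',R_2'$ are partial rank maps for the marginals of $\sigma$. Push $\sigma$ forward by $(R_1(x),R_2(y),R_1'(x),R_2'(y))$, and use Theorem 2.1(b) and Lemma A.1(b). ∎

### A.6 Proofs of Theorem 4.2 and Corollary 4.1

Since $\ell$ is increasing, we may suppose that exactly $k$ entries change. The case $k=N$ follows from boundedness of the cube. Otherwise, let $\sigma$ give mass $1/N$ to each unchanged point, and apply Theorem 2.2(b) with $\varepsilon=k/N$.

For $\widetilde{\mathrm{RE}}$, split the cell coupling according to sample membership, and apply Lemma A.1(a) with $\lambda=m/N$. For $\widetilde{\mathrm{RdCov}}$, obtain couplings $\Gamma_i^X,\Gamma_i^Y$ for the two components. Then apply Lemma A.1(b) to $N^{-1}\sum_i\Gamma_i^X\otimes\Gamma_i^Y$, summed over the unchanged pairs.

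The corollary is the bounded differences inequality of McDiarmid (1989). Its martingale proof compares data sets that differ by independently resampling one observation. In our models, both such data sets almost surely have distinct points, so Theorem 4.2 applies. ∎

### A.7 Proof of Theorem 4.3

The assumption on $k$ gives $\sqrt N\Delta_k\to0$. By Theorem 4.2, it suffices to compare the two statistics on the clean data. By contiguity, it suffices to do so under the null hypothesis.

Consider an i.i.d. sample $Z_1,\dots,Z_N$ with absolutely continuous law $\mu$, cell laws $\nu_i$ and empirical ranks $\widehat R_i$. Fact C.1 and the almost everywhere continuity of $R_\mu$ give
$$\frac1N\sum_i\int\|u-R_\mu(Z_i)\|\,d\nu_i(u)\to0\quad\text{a.s.}$$
Put $\zeta_i=\Phi(\nu_i)-\Phi(\widehat R_i)$. By Jensen's inequality, $\|\zeta_i\|^2\le2\int\|u-\widehat R_i\|\,d\nu_i(u)$. Theorem 2.4 with $\varepsilon=0$ and bounded convergence now give
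$$\mathbb E\,\frac1N\sum_i\|\zeta_i\|^2\to0. \tag{A.2}$$

In the two-sample problem, the labels are uniformly allocated given the unordered pooled sample. By (A.1) and the variance formula for sampling without replacement,
$$\mathbb E(\widetilde{\mathrm{RE}}-\mathrm{RE}_{m,n})^2\le\mathbb E\Big\|\frac1m\sum_{i\le m}\zeta_i-\frac1n\sum_{i>m}\zeta_i\Big\|^2\le\frac{N}{mn(N-1)}\,\mathbb E\sum_i\|\zeta_i\|^2=o(1/N).$$

For independence, let $(a_i)$ and $(b_i)$ be Hilbert-space arrays that each sum to zero. A uniform random permutation $\tau$ satisfies
$$\mathbb E\Big\|\sum_ia_i\otimes b_{\tau(i)}\Big\|^2=\frac1{N-1}\sum_i\|a_i\|^2\sum_i\|b_i\|^2. \tag{A.3}$$
Let $a_i,b_i$ be $\Phi(\nu_i^X),\Phi(\nu_i^Y)$ centred at their sample means. Define $a_i',b_i'$ likewise from the empirical ranks. By (A.1), the two statistics differ by at most
$$\frac1N\Big\|\sum_i(a_i-a_i')\otimes b_i\Big\|+\frac1N\Big\|\sum_ia_i'\otimes(b_i-b_i')\Big\|.$$
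Given the two unordered samples, the pairing is uniform. All the vectors are bounded. By (A.2) and (A.3), this expression has second moment $o(1/N)$.

Finally, Theorems 4.1 and 4.3 of Deb and Sen (2019) show that $N\,\mathrm{RdCov}_N^2$ and $(mn/N)\mathrm{RE}_{m,n}^2$ converge under the null to nonzero weighted sums of independent $\chi_1^2$ variables. These laws are continuous. So the probability that a normalized statistic lies within $o(1)$ of its critical value tends to zero. Contiguity transfers this to the stated alternatives, which proves the agreement of the decisions. ∎

## Appendix B: Some general results on transport cells

For finitely many distinct sites $x_i$ and weights $\psi_i\in(-\infty,\infty]$, not all infinite, define the Laguerre cells
$$W_i(\psi)=\{y:\langle x_i,y\rangle-\psi_i\ge\langle x_j,y\rangle-\psi_j\text{ for all }j\}.$$
They partition $\mathbb R^d$ up to null sets, and $W_i(\psi)$ is empty if $\psi_i=\infty$.

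The coupling $\sum_i\delta_{x_i}\otimes\nu|_{W_i(\psi)}$ has cyclically monotone support. Conversely, every probability vector on the sites arises in this way: take $\psi_i=\varphi(x_i)$ at the sites of positive mass, with $\varphi$ from Fact C.2, and $\psi_i=\infty$ elsewhere. So these are the cells of Section 2.1, and their masses determine them up to $\nu$-null sets. Under (A1), we translate $\nu$ so that the ball is centred at the origin.

### B.1 A midpoint inequality

For a unit vector $\theta$, let $I_\theta(u,u')$ be the open interval with endpoints $\langle\theta,u\rangle$ and $\langle\theta,u'\rangle$. For an interval $I$, put $\tau_s(I)=\mathrm{dist}(s,\mathbb R\setminus I)$.

**Lemma B.1.** *Consider two Laguerre partitions with the same sites and with masses $q_i,q_i'$. Put $h^2=\sum_i(\sqrt{q_i}-\sqrt{q_i'})^2$. When $q_iq_i'>0$, let $(U_i,U_i')$ be the quadratic optimal coupling of the two cell laws. Under (A1) or (A2),*
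$$D^2:=\sum_i\sqrt{q_iq_i'}\,\mathbb E\|U_i-U_i'\|^2\le20r^2h^2. \tag{B.1}$$
*Under (A2), the constant $20$ can be replaced by $4$. Under (A1), for all $\theta$ and $s$,*
$$\sum_i\sqrt{q_iq_i'}\,\mathbb E\,\tau_s\big(I_\theta(U_i,U_i')\big)\le4rh^2. \tag{B.2}$$

*Proof.* Let $\psi,\psi'$ be the weights, and put $Z_i=(U_i+U_i')/2$. Averaging the inequalities that define the cells shows that $Z_i\in\overline W_i:=W_i((\psi+\psi')/2)$. By Fact C.3, $Z_i$ has a density $f_i$ with
$$f_i(Z_i)\le\sqrt{\rho(U_i)\rho(U_i')/(q_iq_i')}\quad\text{a.s.}$$
Let $\omega$ be nonnegative on the support of $\nu$. Then $\int_{\overline W_i}\omega\,d\nu\ge\mathbb E[\omega(Z_i)\rho(Z_i)/f_i(Z_i)]$. The sets $\overline W_i$ are essentially disjoint, so summing gives
$$\sum_i\sqrt{q_iq_i'}\;\mathbb E\bigg[\omega(Z_i)\frac{\rho(Z_i)}{\sqrt{\rho(U_i)\rho(U_i')}}\bigg]\le\int\omega\,d\nu. \tag{B.3}$$

Under (A2), the ratio in (B.3) is at least $1+\|U_i-U_i'\|^2/(8r^2)$. Taking $\omega=1$ gives
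$$D^2\le8r^2\Big(1-\sum_i\sqrt{q_iq_i'}\Big)=4r^2h^2.$$

Under (A1), the ratio is at least one. Suppose that on the ball $\omega$ is $L$-Lipschitz and $0\le\omega\le M$. Put
$$G_\omega(u,u')=\omega\Big(\frac{u+u'}2\Big)-\frac{\omega(u)+\omega(u')}2.$$
Let $w_i,w_i'$ be the means of $\omega$ under the two cell laws, set to zero for null cells. Since $\int\omega\,d\nu=\frac12\sum_i(q_iw_i+q_i'w_i')$, inequality (B.3) gives
$$\sum_i\sqrt{q_iq_i'}\,\mathbb EG_\omega(U_i,U_i')\le\frac12\sum_i\big(\sqrt{q_i}-\sqrt{q_i'}\big)\big(\sqrt{q_i}\,w_i-\sqrt{q_i'}\,w_i'\big).$$
If $q_i\ge q_i'$, the last factor equals $(\sqrt{q_i}-\sqrt{q_i'})w_i+\sqrt{q_i'}(w_i-w_i')$. The other case is symmetric. Each term of the last sum is therefore at most
$$M\big(\sqrt{q_i}-\sqrt{q_i'}\big)^2+L\,\big|\sqrt{q_i}-\sqrt{q_i'}\big|\,(q_iq_i')^{1/4}\,\mathbb E\|U_i-U_i'\|,$$
where the second part is absent if $q_iq_i'=0$. By the Cauchy–Schwarz inequality,
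$$\sum_i\sqrt{q_iq_i'}\,\mathbb EG_\omega(U_i,U_i')\le\tfrac12(Mh^2+LhD). \tag{B.4}$$

First take $\omega(y)=r^2-\|y\|^2$. Then $G_\omega=\|u-u'\|^2/4$, $M=r^2$ and $L=2r$. Hence $D^2\le2r^2h^2+4rhD$. This gives $D\le(2+\sqrt6)rh$, which proves (B.1).

Next, for $|s|\le r$, take $\omega(y)=2r-|\langle\theta,y\rangle-s|$. Then $G_\omega=\tau_s(I_\theta)$, $M=2r$ and $L=1$. Inequalities (B.1) and (B.4) give (B.2). For $|s|>r$, the left side of (B.2) vanishes. ∎

### B.2 An obstacle decomposition

Let $A$ and $B$ be disjoint finite sets that index the clean and the contaminating sites. Let $(p_i)_{i\in A}$ and $(\xi_j)_{j\in B}$ be probability vectors with positive entries. Let $W_i^0$ be the cells of $\sum_{i\in A}p_i\delta_{x_i}$.

**Lemma B.2.** *Let $0<\varepsilon<\delta\le1/2$. There is a Laguerre partition $(W_k)_{k\in A\cup B}$ and a set $S\subset A$ with the following properties.*

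1. *$\nu(W_j)=\varepsilon\xi_j$ for $j\in B$.*
2. *$\nu(W_i)=(1-z_i)p_i$ for $i\in A$, where $0\le z_i\le\delta$ and $\sum_ip_iz_i=\varepsilon$.*
3. *$z_i=\delta$ for $i\in S$, and $W_i\subset W_i^0$ for $i\in A\setminus S$.*

*In particular,*
$$\sum_{i\in S}p_i+\sum_{i\in A\setminus S}p_iz_i\le\frac\varepsilon\delta,\qquad\sum_{i\in A}p_iz_i^2\le\delta\varepsilon. \tag{B.5}$$

*Proof.* Let $(\psi_i^0)_{i\in A}$ be weights for the cells $W_i^0$. Put $b_i=(1-\delta)p_i$ for $i\in A$ and $b_j=\varepsilon\xi_j$ for $j\in B$. Minimize
$$F(\psi)=\int\max_{k\in A\cup B}\big(\langle x_k,y\rangle-\psi_k\big)\,d\nu(y)+\sum_kb_k\psi_k$$
over $\psi\in\mathbb R^{A\cup B}$, subject to $\psi_i\le\psi_i^0$ for $i\in A$.

A minimizer exists. Indeed, $\psi_*=\min_k\psi_k$ is bounded above on the constraint set. Since $\sum_kb_k=1-\delta+\varepsilon$,
$$F(\psi)\ge-\max_k\|x_k\|\int\|y\|\,d\nu-(\delta-\varepsilon)\psi_*+\sum_kb_k(\psi_k-\psi_*).$$
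So the sublevel sets of $F$ in the constraint set are compact.

As $\nu$ is absolutely continuous, $\partial_kF=b_k-\nu(W_k(\psi))$. At a minimizer $\psi$, put $W_k=W_k(\psi)$ and $S=\{i\in A:\psi_i<\psi_i^0\}$. The first-order conditions give $\nu(W_k)=b_k$ for $k\in B\cup S$, and $\nu(W_i)\ge b_i$ for $i\in A\setminus S$.

If $i\in A\setminus S$ and $y\in W_i$, then for all $k\in A$,
$$\langle x_i,y\rangle-\psi_i^0\ge\langle x_k,y\rangle-\psi_k\ge\langle x_k,y\rangle-\psi_k^0.$$
Thus $W_i\subset W_i^0$, and in particular $z_i\ge0$. The clean cells have total mass $1-\varepsilon$, so $\sum_ip_iz_i=\varepsilon$. Finally, the first sum in (B.5) is at most $\sum_ip_iz_i/\delta$, and the second is at most $\delta\sum_ip_iz_i$. ∎

### B.3 An inequality for intervals

**Lemma B.3.** *Let $\Lambda$ be a measure of mass $M$ on bounded open intervals. Suppose that $\int\tau_s(I)\,d\Lambda(I)\le T$ for every $s$. Then*
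$$\int_{\mathbb R}\Lambda\{I:s\in I\}^2\,ds\le144\,MT.$$

*Proof.* Fix an interval $I'$ of length $l>0$ and a point $s_0\in I'$. Suppose that $I$ meets $I'$ and $|I|\ge l$. Every $s\in I$ then satisfies $|s-s_0|+l\le3|I|$. Since $\int\tau_s(I)\,ds=|I|^2/4$,
$$\int\frac{\tau_s(I)}{(|s-s_0|+l)^2}\,ds\ge\frac1{36}.$$
Integrating in $I$ shows that such intervals have $\Lambda$-mass at most $36T\cdot2/l$. By symmetry,
$$\int\Lambda\{I:s\in I\}^2ds=\iint|I\cap I'|\,d\Lambda(I)\,d\Lambda(I')\le2\int_{|I'|>0}|I'|\,\frac{72T}{|I'|}\,d\Lambda(I')\le144MT.\qquad∎$$

### B.4 Proof of Theorem 2.2

Let $A$ and $B$ index the atoms of $\sigma$ and $\xi$, and put $p_i=\sigma_i/(1-\varepsilon)$. Call the partition for $\sum_ip_i\delta_{x_i}$ the *clean partition*, and the partition for $\sigma+\varepsilon\xi$ the *final partition*.

It suffices to couple the clean and final cell laws, with weights $\sigma_i$, so that the bound $9r\varepsilon/t$ holds in (a) and (2.1) holds in (b). Indeed, we can do the same for $\xi'$ and glue the two couplings along the clean cell laws. Using the threshold $t/2$ on each side gives the constant $36$. The crossing profile of a glued coupling is at most the sum of the two profiles, so (2.1) is preserved up to a factor of two.

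*(a)* Suppose first that $t\le2r$, and put $\delta=t/(\sqrt{20}\,r)\le1/2$. If $\delta\le\varepsilon$, then $9r\varepsilon/t>1$ and there is nothing to prove. Otherwise, take the partition of Lemma B.2 as an intermediate partition. We construct variables $U_i^0,V_i,U_i$ with the clean, intermediate and final cell laws.

For $i\notin S$, the inclusion $W_i\subset W_i^0$ gives a coupling with $\mathbb P(U_i^0\ne V_i)=z_i$. For $i\in S$, use any coupling. By (B.5),
$$\sum_ip_i\,\mathbb P(U_i^0\ne V_i)\le\varepsilon/\delta. \tag{B.6}$$

The intermediate and final masses agree on $B$. On $A$ they are $q_i=(1-z_i)p_i$ and $q_i'=(1-\varepsilon)p_i$, and both are at least $p_i/2$. Since $\sum_ip_iz_i=\varepsilon$,
$$h^2\le\frac12\sum_ip_i(z_i-\varepsilon)^2\le\frac12\sum_ip_iz_i^2\le\frac{\delta\varepsilon}2.$$
Couple $V_i$ and $U_i$ as in Lemma B.1. Then $\sum_ip_i\mathbb E\|V_i-U_i\|^2\le2D^2\le20r^2\delta\varepsilon$. Markov's inequality and (B.6) give
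$$\sum_ip_i\,\mathbb P(\|U_i^0-U_i\|>t)\le\frac\varepsilon\delta+\frac{20r^2\delta\varepsilon}{t^2}=\frac{2\sqrt{20}\,r\varepsilon}{t}\le\frac{9r\varepsilon}t.$$

Now let $t>2r$. Under (A1) there is nothing to prove. Under (A2), apply Lemma B.1 directly to the clean and final partitions. Here $h^2=(1-\sqrt{1-\varepsilon})^2+\varepsilon\le2\varepsilon$, and $\sigma_i\le\sqrt{q_iq_i'}$. Hence
$$\sum_i\sigma_i\,\mathbb P(\|U_i^0-U_i\|>t)\le\frac{8r^2\varepsilon}{t^2}\le\frac{4r\varepsilon}t.$$

*(b)* For $\varepsilon\ge1/2$, any coupling will do. Otherwise, let $K\ge1$ be the largest integer with $2^{-K}>\varepsilon$. We pass through the following partitions.

- Partition $0$ is the clean partition.
- For $1\le k\le K$, partition $k$ comes from Lemma B.2 with $\delta_k=2^{-k}$. Denote its set and compressions by $S_k$ and $z_i^k$.
- Partition $K+1$ is the final partition. For it, put $\delta_{K+1}=\varepsilon$, $S_{K+1}=A$ and $z_i^{K+1}=\varepsilon$.

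Then (B.5) holds for $1\le k\le K+1$, and $\delta_k/2\le\delta_{k+1}\le\delta_k$ for $1\le k\le K$. We couple the cell laws of consecutive partitions, with weights $p_i$. We claim that each step can be given mean displacement at most $Cr\varepsilon$ and crossing norm at most $C\sqrt r\,\varepsilon$.

A coupling with mass at most $2\varepsilon$ off the diagonal has both properties. Its mean displacement is at most $4r\varepsilon$. Each of its crossing profiles is at most $2\varepsilon$ and is supported in an interval of length $2r$. By (B.6) with $\delta=1/2$, this handles the step from $0$ to $1$.

Consider the step from $k$ to $k+1$, where $1\le k\le K$, and put $E=S_k\cup S_{k+1}$. For $i\in A\setminus E$, both cells lie in $W_i^0$. Their laws are thus within total variation distance $z_i^k+z_i^{k+1}$. Maximal couplings at these sites put total mass at most $2\varepsilon$ off the diagonal, so their contribution is also handled.

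For $i\in E$, use the couplings of Lemma B.1, and let $\Gamma^k$ be their sum with weights $p_i$. By (B.5), the mass of $\Gamma^k$ is at most $3\varepsilon/\delta_k$. The two partitions have equal masses on $B$, and
$$h^2\le\frac12\sum_ip_i(z_i^k-z_i^{k+1})^2\le\frac12(\delta_k+\delta_{k+1})\varepsilon\le\delta_k\varepsilon.$$
All cells indexed by $A$ have mass at least $p_i/2$. So (B.1) and (B.2) give
$$\int\|u-u'\|^2\,d\Gamma^k\le40r^2\delta_k\varepsilon,\qquad\sup_{\theta,s}\int\tau_s\big(I_\theta(u,u')\big)\,d\Gamma^k\le8r\delta_k\varepsilon.$$
For almost every $s$, we have $c_\theta^{\Gamma^k}(s)=\Gamma^k\{s\in I_\theta(u,u')\}$. The Cauchy–Schwarz inequality and Lemma B.3 now yield
$$\Big(\int\|u-u'\|\,d\Gamma^k\Big)^2\le\frac{3\varepsilon}{\delta_k}\cdot40r^2\delta_k\varepsilon,\qquad
\|\Gamma^k\|_\times^2\le144\cdot\frac{3\varepsilon}{\delta_k}\cdot8r\delta_k\varepsilon.$$
The factor $\delta_k$ cancels in both bounds, which proves the claim.

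Finally, glue the $K+1$ couplings at each site. Displacements and crossing profiles are subadditive along the chain. Since $K+1\le\log_2(2/\varepsilon)$ and $\sigma_i\le p_i$, we obtain (2.1). ∎

## Appendix C: Auxiliary results

**Fact C.1** (McCann, 1995; see in particular Lemma 9 and Corollary 14). *If $\nu$ is absolutely continuous, every probability measure $\mu$ has exactly one coupling $\pi_\mu$ with $\nu$ whose support is cyclically monotone. A weak limit of probability measures with cyclically monotone supports has cyclically monotone support. Consequently, $\mu_k\to\mu$ weakly implies $\pi_{\mu_k}\to\pi_\mu$ weakly.*

**Fact C.2** (Rockafellar, 1970, Sections 24–25). *A nonempty subset of $\mathbb R^d\times\mathbb R^d$ is cyclically monotone if and only if it lies in the graph of $\partial\varphi$ for a proper lower semicontinuous convex function $\varphi$. This graph is closed. The function $\varphi$ is differentiable at Lebesgue-almost every point where it is finite. At such a point, $\partial\varphi=\{\nabla\varphi\}$ and every selection of $\partial\varphi$ is continuous.*

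**Fact C.3** (McCann, 1997, Proposition 1.3 and Section 4). *Let $f_0,f_1$ be probability densities with finite second moments, and let $T$ be the quadratic optimal map from $f_0$ to $f_1$. For $0\le s\le1$, put $T_s=(1-s)\,\mathrm{id}+sT$. The image of $f_0$ under $T_s$ has a density $f_s$, and*
$$f_0(y)=f_s(T_s(y))\det\big((1-s)I+sDT(y)\big)$$
*for $f_0$-a.e. $y$. Here $DT$ is the Alexandrov derivative, which is symmetric and positive semidefinite.*

The arithmetic–geometric mean inequality for the eigenvalues gives $\det((I+DT)/2)\ge(\det DT)^{1/2}$. Hence
$$f_{1/2}\Big(\frac{y+T(y)}2\Big)\le\sqrt{f_0(y)f_1(T(y))}\qquad\text{for }f_0\text{-a.e. }y,$$
which is the form used in Lemma B.1.
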